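# Seek 'n' Find: Planted Lottery Tickets Can Be Recovered in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Planted lottery tickets give pruning algorithms a ground truth, and current algorithms miss it by a wide margin. This leaves open whether any efficient algorithm could do better. We prove that one can. We consider ReLU networks of any fixed depth that hide a ticket with random weights and an arbitrary, nearly regular topology of polynomial fan-in. The mother network is distributed exactly like a fresh initialization and may be larger than the ticket by any polynomial factor. From polynomially many noisy examples, a single-shot score selects all but an inverse-polynomial fraction of the planted edges, and no other edge. If the number of outputs exceeds a constant, we also obtain a strong ticket with inverse-polynomial error that is at least as sparse as the planted one. No parameter is trained, and the data need not be Gaussian. When first-layer neurons are kept or removed whole, it suffices that independent inputs are nearly orthogonal.

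## 1 Introduction

The lottery ticket hypothesis (Frankle & Carbin, 2019) asserts that large random networks contain small, trainable subnetworks. Its strong form (Ramanujan et al., 2020) asks for subnetworks that need no training at all. Such tickets provably exist (Malach et al., 2020; Pensia et al., 2020), but the proofs start from the weights of a target network. A pruning algorithm only has data.

Fischer & Burkholz (2022) separated existence from discovery by planting tickets in random networks. None of the methods they tested found strong tickets as sparse as the planted ones, and they attributed this to the algorithms. Planting, however, only shows that a solution is present. It might still be out of reach for every efficient method. Pruning is hard in the worst case (Malach et al., 2020), and under cryptographic assumptions so is learning depth-three networks on Gaussian inputs (Daniely & Vardi, 2021). Can a well-hidden ticket in a deep network be found in polynomial time? And can this be done without training?

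We answer both questions positively for tickets whose position is independent of the initialization. The key resource is the mother network itself, which contains the ticket's weights among many irrelevant ones. From it we build polynomials whose correlation with the label differentiates the unknown ticket with respect to a hidden neuron of our choice.

**Contributions** 1) We give a polynomial-time algorithm that recovers planted strong tickets at every fixed depth. To our knowledge, it is the first such guarantee. 2) We cover every nearly regular topology with fan-in between $n^\delta$ and the ticket width $n$, with no randomness or girth condition on the wiring. 3) We allow unknown, non-Gaussian input laws, including laws without any independence structure. 4) We derive bounds on averaged derivatives of every order for deep random ReLU networks of finite width.

### 1.1 Related work

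Strong tickets are usually sought by optimizing edge scores (Ramanujan et al., 2020; Christopherson et al., 2026). Fischer & Burkholz (2022) and Zhang & Papyan (2024) show experimentally that pruning methods miss very sparse solutions. Kumar et al. (2024) prove barriers to pruning at initialization for masks that depend only weakly on the data. Our masks depend on it strongly.

Moment methods learn networks with one hidden layer (Janzamin et al., 2015; Bakshi et al., 2019). For deeper ReLU networks on Gaussian inputs, the algorithm of Chen et al. (2021) is exponential in the number of neurons. Arora et al. (2014) recover random sparse generative threshold networks, and Daniely (2026) learns deep models with intermediate labels. Closest to us, Daniely et al. (2023) learn random networks of fixed depth to error $\epsilon$ in time $n^{\mathrm{poly}(1/\epsilon)}$, for every input law on the sphere. They need no mother network, but they do not recover the target's structure, and their bound is superpolynomial at our accuracy.

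We borrow several tools. Our polynomials use color coding (Alon et al., 1995) and resemble the tree counts used in graph matching (Mao et al., 2023). The mean-field recursion is standard (Poole et al., 2016). Studying random projections through independent copies of the input goes back to Diaconis & Freedman (1984), and the notation $\prec$ is adapted from Erdős et al. (2013).

### 1.2 Notation

Fix $H\ge1$ and $\delta\in(0,1)$, let $n$ be large, and put $N=n^{1/\delta}$. Let $\phi(z)=\max(z,0)$, and let $\mathrm{He}_p$ be the monic Hermite polynomials. Constants $c,C>0$ may change between occurrences, and $\asymp$ means equality up to such constants. Exponents $n^{-c}$ depend only on $H$ and $\delta$.

For random $X$ and deterministic $Y\ge0$, we write $X\prec Y$ or $X=O_\prec(Y)$ if, for all fixed $q,\epsilon,K$,
$$\|X\|_{L^q}\le n^\epsilon Y+n^{-K}$$
for large $n$, uniformly in all indices. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-K})$ for every $K$.

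## 2 Recovery of planted tickets

### 2.1 Planting model

The mother network has layers $0,\dots,H$, each with at most $N$ neurons, followed by $r\le N$ linear outputs. Its parameters are independent, with weights $W^l_{ij}\sim\mathcal N(0,1)$ and biases $b^l_i\sim\mathcal N(0,\theta_l^2)$, where $\theta_l\in[0,1]$.

A ticket consists of a set $V_l$ of $n$ neurons in each layer and binary masks $M^l$ supported on $V_l\times V_{l-1}$. For some $k\in[n^\delta,n]$, all in-degrees of these masks lie in $(1\pm n^{-\delta})k$ and all out-degrees lie in $[k/2,2k]$. Otherwise the ticket is arbitrary, but it is fixed before the parameters are drawn. With $A^l=k^{-1/2}W^l\odot M^l$, it computes, on the sets $V_l$,
$$z^l=A^lh^{l-1}+b^l,\qquad h^l=\phi(z^l),\qquad f_o=n^{-1/2}\sum_{a\in V_H}W^{H+1}_{oa}h^H_a .$$
By homogeneity, the normalization amounts to a choice of bias scale and a rescaling of the output. Equivalently, a random target is planted by overwriting parameters. It is perfectly hidden, since the mother network is independent of its position.

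We allow two input models. In both, the moment bound is assumed for every $q$.

* **(I) Independent features.** Here $h^0=x$ has independent coordinates with mean $0$, variance $1$, and $\|x_a\|_{L^q}\le C_q$.
* **(II) Nearly orthogonal data.** Here $x$ is a unit vector of dimension at most $N$, and independent inputs satisfy $\|\langle x,x'\rangle\|_{L^q}\le C_qn^{-\delta}$. Layer $0$ is a ReLU layer with $z^0=W^0x+b^0$, whose ticket neurons keep all incoming weights.

Model (II) includes, for example, the uniform law on any superpolynomially large set of unit vectors with pairwise inner products at most $n^{-\delta}$ in absolute value.

The algorithm knows the mother network and $n,k,\delta,\theta_l$. It receives independent examples $(x,y)$ with $\mathbb E[y_o\mid x]=f_o(x)$ and $\mathrm{Var}(y_o\mid x)\le N$. It knows neither the ticket nor the input law.

**Mean-field quantities.** A ticket neuron $i$ will behave like $\phi(\beta_i+\sigma_l\xi)$ with $\xi\sim\mathcal N(0,1)$. For a ReLU layer $l$ and $\beta\sim\mathcal N(0,\bar\sigma_l^2)$, define
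$$g_l(t)=\mathbb E\phi(t+\sigma_l\xi),\qquad Q_l=\mathbb Eg_l(\beta)^2,\qquad \sigma_{l+1}^2=\mathbb E\phi(\beta+\sigma_l\xi)^2-Q_l,\qquad \bar h^l=g_l(\beta^l).$$
For every layer, set $\bar\sigma_{l+1}^2=Q_l+\theta_{l+1}^2$ and $\beta^{l+1}=A^{l+1}\bar h^l+b^{l+1}$. In model (I), start from $Q_0=0$, $\sigma_1=1$ and $\bar h^0=0$. In model (II), start from $\sigma_0=1$, $\bar\sigma_0=\theta_0$ and $\beta^0=b^0$. For ReLU layers, $\sigma_l\asymp Q_l\asymp1$.

### 2.2 Construction of scores

Choose even constants $p_H,\dots,p_0$, in this order, such that
$$p_H\ge2+4/\delta,\qquad p_{l-1}\ge p_l+m_{l-1}/\delta^2,\qquad\text{where } m_l=p_{l+1}\cdots p_H .$$
Take a tree with its root at level $H$, in which each vertex at level $l\ge1$ has $p_l$ children. Color each mother neuron in layer $l<H$ with an independent, uniformly random vertex at level $l$.

For a vertex $\mathsf u$ at level $l$ and any mother neuron $i$ in layer $l$, we define a *probe* $\zeta_{\mathsf u,i}(x)$. At level $0$ it is $x_i$ in model (I) and $\mathrm{He}_{p_0}((W^0x)_i)$ in model (II). At level $l\ge1$,
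$$\zeta_{\mathsf u,i}=\prod_{\mathsf v\text{ child of }\mathsf u}\ell_{\mathsf v,i},\qquad \ell_{\mathsf v,i}=k^{-1/2}\sum_{a\text{ of color }\mathsf v}W^l_{ia}\,\zeta_{\mathsf v,a}.$$
When correlated with the label, each factor $\ell_{\mathsf v,i}$ acts as a directional derivative in layer $l$. For a ticket neuron $i$, this direction has constant size at $i$ and size about $k^{-1/2}$ elsewhere. A product of many factors therefore isolates $i$.

Consider an edge from $j$ in layer $l-1$ to $i$ in layer $l\le H$, and write $p=p_l$. Let $\mathsf v$ be the color of $j$, with siblings $\mathsf v_1,\dots,\mathsf v_{p-1}$. Set
$$Z_o^{e}=\mathbb E_{x,y}\Big[y_o\prod_{s\le e}\ell_{\mathsf v_s,i}\Big],\qquad Y_o^{e}=\mathbb E_{x,y}\Big[y_o\,\zeta_{\mathsf v,j}\prod_{s\le e}\ell_{\mathsf v_s,i}\Big].$$
The statistic $Y_o^e$ sees the edge, but it also sees interactions of $i$ and $j$ in later layers, which can be equally strong. A determinant cancels them. Our score is
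$$S_{ij}=n\sqrt k\,\max_o\big|Z_o^{p-1}Y_o^{p-2}-Z_o^{p-2}Y_o^{p-1}\big| .$$
Its size is governed by
$$T_l=\big(g_l^{(p_l-1)}\big)^2-g_l^{(p_l-2)}g_l^{(p_l)},\qquad \Gamma_l=\min\big(T_l,|g_l^{(p_l)}|\big).$$

**Lemma 1 (Scores).** *There is $c_1\in(0,\delta/4]$ such that every mother edge in a layer $1\le l\le H$ satisfies*
$$S_{ij}=M^l_{ij}\,|W^l_{ij}\gamma_j|\,R_i+O_\prec(n^{-c_1}).$$
*For ticket neurons, $|\gamma_j|\asymp|g_{l-1}^{(p_{l-1})}(\beta_j)|$, except that $\gamma_j=1$ for the inputs of model (I). Moreover, $R_i\asymp T_l(\beta_i)\,n\max_oB_{io}^2$, where the random variables $B_{io}$ satisfy*
$$\mathbb P\big(n\max_oB_{io}^2\le t^2\big)\le(Ct)^r+\exp(-k/C).$$

Here $B_{io}$ is the mean sensitivity of output $o$ to neuron $i$. The proof occupies Appendices A.1–A.6.

### 2.3 Seeking the ticket

Thresholding the scores recovers most of the mask. This alone does not control the output error, because the missed edges could have correlated signs. We therefore discard weak edges and neurons by a rule that can be evaluated exactly.

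**Algorithm 1 (Seek).** Put $\tau=\tau_0=n^{-c_1/11}$ and $\tau_{l+1}=\tau_l^{\alpha/4}$, with the constant $\alpha$ from Lemma 3.

1. Draw the colors. Compute scores $\hat S_{ij}$ with sample means in place of $Z_o^e$ and $Y_o^e$.
2. In model (I), let $\mathcal K_0$ contain all inputs and set $\tilde h_a=0$. In model (II), let $\mathcal K_0=\{a:\Gamma_0(b^0_a)\ge\tau_0\}$ and $\tilde h_a=g_0(b^0_a)$.
3. For $l=1,\dots,H$ and each $i$ in layer $l$ with $\max_j\hat S_{ij}\ge\tau^6$, set
$$E_i=\{j\in\mathcal K_{l-1}:\hat S_{ij}\ge\tau^9,\ |W^l_{ij}|\ge\tau\},\qquad\tilde\beta_i=b^l_i+k^{-1/2}\sum_{j\in E_i}W^l_{ij}\tilde h_j .$$
If $\Gamma_l(\tilde\beta_i)\ge\tau_l$, add $i$ to $\mathcal K_l$ and set $\tilde h_i=g_l(\tilde\beta_i)$.
4. Keep the edges from $E_i$ to each $i\in\mathcal K_l$ and from $\mathcal K_H$ to the outputs. Remove unused neurons and return the resulting subnetwork $\hat f$.

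**Theorem 2 (Recovery of planted tickets).** *There are $c,C,r_0>0$, depending only on $H$ and $\delta$, with the following property. For large $n$ and every ticket and input law of Section 2.1, Algorithm 1 uses $n^C$ examples and real operations. With probability at least $1-n^{-c}$:*

*(a) For every $r\ge1$, the set $\{(i,j):\hat S_{ij}\ge\tau^9\}$ contains only ticket edges. It contains all but a fraction $n^{-c}$ of the ticket edges in each layer $1,\dots,H$.*

*(b) If $r\ge r_0$, then $\hat f$ is a subnetwork of the planted ticket, and every output satisfies*
$$\mathbb E_x\big(\hat f_o(x)-f_o(x)\big)^2\le n^{-c}.$$

The proof is in Appendix A.7. For comparison, Lemma 3 shows that $\mathrm{Var}_xf_o$ has expectation $\sigma_{H+1}^2+o(1)\asymp1$.

Since $\delta$ is arbitrary, the theorem covers random masks of density $1/2$, tickets of any inverse-polynomial density, and dense targets hidden by neuron pruning. Widening the mother network by a polynomial factor changes only the exponents.

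## 3 Discussion & Conclusion

We have shown that a perfectly hidden ticket in a deep ReLU network can be found from data in polynomial time. For random targets, this proves what Fischer & Burkholz (2022) inferred from experiments: an efficient algorithm can reach the planted sparsity. All scores are computed in one pass, without intermediate training.

The result has clear limits. The exponent $C$ grows rapidly with depth, so the algorithm is not practical. We do not cover trained or hand-crafted targets, or constant fan-in. Edges with tiny weights and nearly degenerate neurons are discarded. Part (b) needs a constant number of outputs, and model (II) excludes edge pruning in the first layer.

Can the exponent be made independent of depth? Can the mask be recovered exactly? And which properties of trained weights could take the place of their randomness?

## A Theory

### A.1 Conventions and mean-field estimates

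In A.2–A.6 we replace $\phi$ by the smooth function $\mathbb E\phi(\cdot+\eta\xi)$ with $\eta=n^{-K_0}$. It satisfies $|\phi'|\le1$ and $\phi'(z)+\phi'(-z)=1$. The Lipschitz constants of the layers and the $L^2$ norms of the probes are $\prec n^C$, with $C$ independent of $K_0$. For large $K_0$, the replacement therefore changes each $Z_o^e$ and $Y_o^e$ by $O_\prec(n^{-2})$.

Every moment of every variable below is bounded by a polynomial in $n$. We may thus restrict to events that hold w.o.p. when proving $\prec$ bounds. These bounds are preserved by products, averages, and sums of polynomially many terms. By Rosenthal's inequality, an average of about $k$ independent terms, each $\prec1$, is within $O_\prec(k^{-1/2})$ of its mean.

Let $\mathrm{in}(i)$ be the set of ticket inputs of $i$, and write $\langle u,v\rangle_i=k^{-1}\sum_{a\in\mathrm{in}(i)}u_av_a$. For an output neuron, replace $k$ by $n$.

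**Lemma 3 (Mean field).** *(a) Fix $q$, let $x^1,\dots,x^q$ be independent inputs, and put $\Lambda=\mathrm{diag}(0,1,\dots,1)$. For a ReLU layer $l$, condition on the inputs and the lower layers. The vectors $(\beta_i,z_i(x^1),\dots,z_i(x^q))$, $i\in V_l$, are then independent centered Gaussians with covariance*
$$\bar\sigma_l^2\mathbf 1\mathbf 1^\top+\sigma_l^2\Lambda+O_\prec(n^{-c}).\tag{1}$$
*For every $l$ and every ticket neuron $i$ in layer $l+1$, the Gram matrix of $\bar h^l,h^l(x^1),\dots,h^l(x^q)$ under $\langle\cdot,\cdot\rangle_i$ is*
$$Q_l\mathbf 1\mathbf 1^\top+\sigma_{l+1}^2\Lambda+O_\prec(n^{-c}).\tag{2}$$

*(b) The function $\Gamma_l$ is $C$-Lipschitz. There is a constant $\alpha\in(0,1]$ such that every centered Gaussian $\beta$ of variance at most $\bar\sigma_l^2+1$ satisfies $\mathbb P(\Gamma_l(\beta)\le t)\le Ct^\alpha$ and $|\mathbb Eg_l^{(p_l)}(\beta)|\asymp1$.*

*Proof.* (a) At $l=0$, the assumptions give (2) in model (I) and (1) in model (II). Equation (2) at $l$ gives (1) at $l+1$ directly. To pass from (1) to (2), note that each Gram entry is an average of conditionally independent terms. The mean of each term is a Gaussian expectation of a product of two Lipschitz functions, which is locally $1/2$-Hölder in the covariance.

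(b) Write $p=p_l$ and $s=\beta/\sigma_l$. For $e\ge2$,
$$g_l^{(e)}(\beta)=(-1)^e\sigma_l^{1-e}\,\mathrm{He}_{e-2}(s)\,\frac{\exp(-s^2/2)}{\sqrt{2\pi}} .$$
This gives the Lipschitz bound.

By the Hermite recurrence, the Turán expression $D_m=\mathrm{He}_m^2-\mathrm{He}_{m-1}\mathrm{He}_{m+1}$ satisfies $D_1=1$ and $D_m=\mathrm{He}_{m-1}^2+(m-1)D_{m-1}$. Hence $D_m\ge1$ and $T_l\ge c\exp(-s^2)$.

We have $\exp(-s^2)\ge\sqrt t$ except with probability $Ct^\alpha$. On that event and for small $t$, the inequality $\Gamma_l\le t$ forces $s$ to lie within $C\sqrt t$ of a root of $\mathrm{He}_{p-2}$, because the roots are simple. They are also nonzero, as $p$ is even. Centered Gaussian densities are uniformly bounded near a nonzero point, which proves the probability bound.

Finally, $\mathbb Eg_l^{(p)}(\beta)=(\sigma_l^2+\mathrm{Var}\,\beta)^{(1-p)/2}\,\mathrm{He}_{p-2}(0)/\sqrt{2\pi}$. ∎

### A.2 Smoothing by independent inputs

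A *source* on layer $l$ is a vector $h(\omega,\xi)\in\mathbb R^{V_l}$ with the following properties.

* The random elements $\omega$ and $\xi$ and the parameters above layer $l$ are mutually independent.
* Its entries are $\prec1$.
* For each fixed $q$ and independent copies $\xi^1,\dots,\xi^q$, w.o.p. all Gram matrices $(\langle h(\omega,\xi^s),h(\omega,\xi^t)\rangle_i)_{s,t}$ have spectrum in $[c_q,1/c_q]$, for some constant $c_q>0$.

Changing boundedly many coordinates by amounts $\prec1$ preserves these properties. By (2), $h^l$ is a source, where $\xi=x$ and $\omega$ consists of the colors and the parameters up to layer $l$.

**Lemma 4 (Smoothing).** *Let $X=\mathbb E_\xi\Phi(z(\xi),\xi)$ for random functions $\Phi,z$ independent of $\xi$, and let $q$ be even. Let $\mathcal F$ be a $\sigma$-field that determines each $\Phi(\cdot,\xi^t)$. Suppose that, given $\mathcal F$, the vectors $(z_i(\xi^t))_{t\le q}$ are independent Gaussians whose covariances are w.o.p. at least $\sigma^2I$.*

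*On that event we can realize $z(\xi^t)=\mu^t+\sigma\chi^t$, with independent standard Gaussian vectors $\chi^t$ that are independent of $\mathcal F$ and all $\mu^s$. For every $K$,*
$$\|X\|_{L^q}\le\max_t\big\|\mathbb E_{\chi}\Phi(\mu^t+\sigma\chi,\xi^t)\big\|_{L^q}+O(n^{-K}).$$

*Proof.* Subtracting $\sigma^2I$ from the conditional covariances defines the law of $\mu$. We have $\mathbb EX^q=\mathbb E\prod_t\Phi(z(\xi^t),\xi^t)$. Integrate out the $\chi^t$ and apply Hölder's inequality. ∎

In our applications $\sigma\asymp1$, and $\mu^t$ is independent of the upper layers. Given the randomness below layer $l$, its coordinates are independent centered Gaussians, w.o.p. of bounded variance. Then $\phi(\mu^t+\sigma\chi)$ is a source, with $\chi$ in the role of $\xi$.

Indeed, its Gram matrices concentrate around $a\mathbf 1\mathbf 1^\top+bI$, where $a\ge0$ and $b$ is the average over $\mathrm{in}(i)$ of the variances of its coordinates. W.o.p. $\langle\mu^t,\mu^t\rangle_i\le C$. This bounds $a+b$ from above. It also shows that half of the relevant entries of $\mu^t$ are bounded, so $b\ge c$.

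### A.3 Bounds on averaged derivatives

An *upper function* on layer $l$ is a signed sum of boundedly many copies of the map $h^l\mapsto f_o$, in each of which some neurons of layers $\ge l$ may be set to zero. Such a function $U$ satisfies $U(h)\prec1$ for every source. We write
$$G=U\circ\phi,\qquad U^\downarrow(h)=G(A^lh+b^l),\qquad \Delta_iU=U-U|_{h_i=0}.$$
For a tuple $I$, let $\partial_I$ and $\Delta_I$ be the corresponding products of operators. Let $\mathbf e_i$ denote a unit vector.

A *majorant* is a deterministic symmetric function $\mathfrak m\ge0$ on finite tuples from $V_l$ such that
$$\mathfrak m(\emptyset)\le C,\qquad\sum_a\mathfrak m(I,a)\le C_{|I|}\,\mathfrak m(I).$$
It is *flat* if also $\mathfrak m(I,a)\le C_{|I|}\,\mathfrak m(I)/k$. For bounded deterministic vectors $\pi_t\ge0$, put
$$\mathfrak m[\pi_1,\dots,\pi_m]=\sum_{a_1,\dots,a_m}\mathfrak m(a_1,\dots,a_m)\prod_t\pi_t(a_t).$$
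Thus an argument $\pi_t$ can be deleted at the cost of a factor $C\|\pi_t\|_\infty$.

We call $U$ *dominated* by $\mathfrak m$ if, for every source, every fixed $m\ge1$, and all directions $u_t(\omega,\xi)$ with $u_t(a)^2\prec\pi_t(a)$,
$$\mathbb E_\xi D^mU(h)[u_1,\dots,u_m]\prec\mathfrak m[\pi_1,\dots,\pi_m]^{1/2}.$$

Given a source on layer $l-1$, a direction $v\in\mathbb R^{V_l}$ is *columnwise bounded by $\pi$* if $v=\sum_{a\in V_{l-1}}v^a$, where $v^a$ depends only on $\omega$, $\xi$ and column $a$ of $W^l$, and $(\sum_{a\in J}v^a(i))^2\prec\pi(i)$ uniformly over deterministic sets $J$. A deterministic $v$ is columnwise bounded by $v^2$.

**Lemma 5 (Domination).** *Let the upper function $U$ on layer $l$ be dominated by $\mathfrak m$.*

*(a) The function $U|_{h_i=0}$ is dominated by $\mathfrak m$. If $I$ has distinct entries, then $\Delta_IU$ is dominated by a majorant $\mathfrak m_I$ with $\mathfrak m_I(\emptyset)=\mathfrak m(I)$.*

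*(b) Let $l\ge1$. Summing over partitions $\mathcal P$ of $\{1,\dots,m\}$, define*
$$\mathfrak m^\phi[\pi_1,\dots,\pi_m]=\sum_{\mathcal P}\mathfrak m\Big[\Big(\prod_{t\in B}\pi_t\Big)_{B\in\mathcal P}\Big].$$
*This is a majorant with $\mathfrak m^\phi(\emptyset)=\mathfrak m(\emptyset)$. For every source $h$ on layer $l-1$ and directions $v_t$ columnwise bounded by $\pi_t$,*
$$\mathbb E_\xi D^mG(A^lh+b^l)[v_1,\dots,v_m]\prec\mathfrak m^\phi[\pi_1,\dots,\pi_m]^{1/2}.\tag{3}$$

*(c) For $l\ge1$, the function $U^\downarrow$ is dominated by a flat majorant $\mathfrak m^\downarrow$ with $\mathfrak m^\downarrow(\emptyset)=\mathfrak m(\emptyset)$ and $\max_a\mathfrak m^\downarrow(a)\le2\max_i\mathfrak m(i)$.*

*Proof.* (a) For the first claim, set coordinate $i$ of the source and of the directions to zero. For the second, write $\Delta_iU=h_i\int_0^1\partial_iU|_{h_i\to sh_i}\,ds$. Leibniz's rule gives domination by
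$$\mathfrak m_i[\pi]=\mathfrak m[\mathbf e_i,\pi]+\sum_t\pi_t(i)\,\mathfrak m[\mathbf e_i,(\pi_{t'})_{t'\ne t}].$$
Appending the argument $\mathbf 1$ increases this by at most a constant factor, so it is a majorant. On tuples $J$ avoiding $i$, it equals $\mathfrak m(i,J)$. Now iterate.

(b) An appended argument $\mathbf 1$ either joins a block, which it leaves unchanged, or forms a block that can be deleted. Hence $\mathfrak m^\phi$ is a majorant.

To prove (3), assign the columns independently to $m+1$ classes, and split each $v_t$ accordingly. Each term of the multilinear expansion leaves some class $J$ unused. Restricting the Gram matrices of the source to $J$ divides them by $m+1$, up to $O_\prec(k^{-1/2})$. Lemma 4 therefore applies with a constant $\sigma$, conditioning on everything except the columns in $J$.

It remains to bound $\mathbb E_\chi D^mG(z)[v_1,\dots,v_m]$, where $z=\mu+\sigma\chi$, the $v_t$ do not depend on $\chi$, and $v_t(i)^2\prec\pi_t(i)$. Expand in coordinates and group equal indices into a partition $\mathcal P$. Gaussian integration by parts removes all but one derivative at each index. The contribution of $\mathcal P$ becomes
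$$\mathbb E_\chi\sum_{(i_B)\text{ distinct}}\partial_{(i_B)}U(\phi(z))\prod_{B\in\mathcal P}u_B(i_B),$$
where
$$u_B(i)=\sigma^{1-|B|}\,\mathrm{He}_{|B|-1}(\chi_i)\,\phi'(z_i)\prod_{t\in B}v_t(i).$$

Label each neuron with an independent, uniformly random block. The sum over distinct indices equals $|\mathcal P|^{|\mathcal P|}$ times the average over labels of $D^{|\mathcal P|}U(\phi(z))[(u_B\mathbf 1_{\text{label}=B})_B]$. Now $\phi(z)$ is a source and $u_B(i)^2\prec\prod_{t\in B}\pi_t(i)$. Domination of $U$ gives (3).

(c) Let $(P\pi)(i)=k^{-1}\sum_{a\in\mathrm{in}(i)}\pi(a)$. If $u(a)^2\prec\pi(a)$, then $A^lu$ is columnwise bounded by $P\pi$, since its partial sums are conditionally Gaussian. By (3), we can take $\mathfrak m^\downarrow[\pi_1,\dots,\pi_m]=\mathfrak m^\phi[P\pi_1,\dots,P\pi_m]$. The stated properties follow from $P\mathbf 1\le2$, $P\mathbf e_a\le1/k$ and $\|P\mathbf e_a\|_1\le2$. ∎

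The linear map $h^H\mapsto f_o$ is dominated by the flat majorant with $\mathfrak m(\emptyset)=1$, $\mathfrak m(a)=1/n$, and value zero on longer tuples. By (c),
$$h^l\mapsto f_o\ \text{ is dominated by a flat majorant with }\ \mathfrak m(i)\le C/n.\tag{4}$$

### A.4 Decoupling individual neurons

**Lemma 6 (Decoupling).** *Let the upper function $U$ on layer $l$ be dominated by a flat $\mathfrak m$, and let $I$ be a nonempty tuple of distinct neurons in $V_l$.*

*(a) Suppose a source has coordinates $h_a(\omega,\xi_a)$ with independent $\xi_a$. Let $\psi(\omega,\xi_I)\prec1$, and let $h'(\omega,\xi)\prec1$ agree with $h$ outside $I$. Then*
$$\mathbb E_\xi[\psi\,\partial_IU(h')]=\mathbb E_\xi\psi\cdot\mathbb E_\xi\partial_IU(h)+O_\prec\big((\mathfrak m(I)/k)^{1/2}\big).$$

*(b) For a ReLU layer $l$ and fixed $e\ge1$,*
$$\mathbb E_x\Big(\prod_{i\in I}\partial_i^e\Big)G(z^l)=\prod_{i\in I}g_l^{(e)}(\beta_i)\cdot\mathbb E_x\partial_IU(h^l)+O_\prec\big(n^{-c}\mathfrak m(I)^{1/2}\big).$$

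*(c) Let $l\ge1$, and let $w$ be a column of $A^l$ with entry $i$ set to zero. Then*
$$\mathbb E_x\partial_i^eDG(z^l)[w]=g_l^{(e)}(\beta_i)\,\mathbb E_xD^2U(h^l)[\mathbf e_i,\phi'(z^l)\odot w]+O_\prec\big(n^{-c}(\mathfrak m(i)/k)^{1/2}\big).$$

*Proof.* (a) Let $h^\circ$ be $h$ with the coordinates in $I$ set to zero. Integrate along the segment from $h^\circ$ to $h'$. Replacing $h'$ by $h^\circ$ then costs $O_\prec(\sum_{i\in I}\mathfrak m(I,i)^{1/2})$, which flatness bounds as claimed. The same holds for replacing $h$ by $h^\circ$. Since $h^\circ$ does not involve $\xi_I$, the expectation factorizes.

(b) Apply Lemma 4 to
$$\Phi(z)=\Big(\prod_{i\in I}\partial_i^e\Big)G(z)-\prod_{i\in I}g_l^{(e)}(\beta_i)\,\partial_IU(\phi(z)),$$
conditioning on the inputs, the other layers, and $\beta^l$. By (1), the conditional covariances are $\sigma_l^2I+O_\prec(n^{-c})$. In the first ReLU layer this holds because $\beta^l=b^l$. In later layers it follows from a Schur complement, since $\bar\sigma_l^2\ge Q_{l-1}\asymp1$.

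We may thus take $\sigma^2=\sigma_l^2-n^{-c/2}$. Given the inputs and lower layers, $\mathrm{Var}(\mu_i-\beta_i)=\mathrm{Var}(z_i-\beta_i)-\sigma^2$. Hence $\mu_i-\beta_i\prec n^{-c/4}$.

Integration by parts turns the smoothed first term of $\Phi$ into $\mathbb E_\chi[\psi\,\partial_IU(\phi(\mu+\sigma\chi))]$, where
$$\psi=\prod_{i\in I}\sigma^{1-e}\,\mathrm{He}_{e-1}(\chi_i)\,\phi'(\mu_i+\sigma\chi_i),\qquad\mathbb E_\chi\psi=\prod_{i\in I}g_l^{(e)}(\beta_i)+O_\prec(n^{-c}).$$
Now use (a) and $\mathbb E_\chi\partial_IU\prec\mathfrak m(I)^{1/2}$.

(c) Repeat (b), conditioning also on the given column. This changes the covariances by $O_\prec(1/k)$. Every derivative of $U$ now carries the additional direction $\phi'(z)\odot w$. It does not involve $\chi_i$, so the factorization in (a) persists. Its squared entries are $\prec1/k$, so each error gains a factor $k^{-1/2}$. ∎

### A.5 Probes act as derivatives

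**Lemma 7 (Contraction).** *Fix distinct colors $\mathsf v_1,\dots,\mathsf v_\nu$ at level $l-1$ and mother neurons $i(1),\dots,i(\nu)$ in layer $l$. Call the non-ticket entries of $W^l$ free, together with all entries of some set of rows. Suppose $e$ of the indices $s$ have $i(s)$ in that set. If an array $X(a)\prec\rho(a)$ and the colors are jointly independent of the free entries, and the array is a function of the remaining randomness, then*
$$\sum_{a:\ a_s\text{ has color }\mathsf v_s}X(a)\prod_sk^{-1/2}W^l_{i(s)a_s}\prec k^{-e/2}\Big(\sum_a\rho(a)^2\Big)^{1/2}.$$

*Proof.* Split the sum according to the set $F$ of positions that use free entries, so $|F|\ge e$. Given everything else, each part is a multilinear polynomial in these entries. Distinct tuples $a_F$ give distinct monomials, because the colors are distinct. By Cauchy–Schwarz in the other indices, its conditional second moment is at most
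$$k^{-|F|}\prod_{s\notin F}\Big(k^{-1}\sum_{j\in\mathrm{in}(i(s))}(W^l_{i(s)j})^2\Big)\sum_aX(a)^2\prec k^{-e}\sum_a\rho(a)^2.$$
Conclude by Gaussian hypercontractivity: for $q\ge2$, the $L^q$ norm of a polynomial of degree $\nu$ is at most $(q-1)^{\nu/2}$ times its $L^2$ norm (Janson, 1997). ∎

Define $\kappa_0=1$ and, with $\beta\sim\mathcal N(0,\bar\sigma_{l-1}^2)$,
$$\lambda_l=\frac{\kappa_{l-1}}{m_{l-1}}\,\mathbb Eg_{l-1}^{(p_{l-1})}(\beta),\qquad\kappa_l=\lambda_l^{p_l},\qquad\gamma_i=\kappa_l\,g_l^{(p_l)}(\beta_i)\quad(i\in V_l).$$
In model (I), use instead $\lambda_1=1/m_0$ and $\gamma_i=1$ on $V_0$. Outside the ticket, let $\gamma_i$ and all majorants vanish. By Lemma 3, $|\lambda_l|\asymp\kappa_l\asymp1$.

Put $\epsilon_l=n^{-\delta(p_l-2)/2}$. Our choice of degrees ensures
$$N^{m_{l-1}/2}\epsilon_{l-1}\le\epsilon_l\le n^{-2},\qquad k^{-(p_l-2)/2}\le\epsilon_l.\tag{5}$$

**Lemma 8 (Probes).** *Let the upper function $U$ on layer $l$ be dominated by a flat $\mathfrak m$. For distinct vertices $\mathsf u_1,\dots,\mathsf u_m$ at level $l$ and distinct mother neurons $I=(i_1,\dots,i_m)$ in layer $l$,*
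$$\mathbb E_x\Big[U(h^l)\prod_t\zeta_{\mathsf u_t,i_t}\Big]=\prod_{i\in I}\gamma_i\cdot\mathbb E_x\partial_IU(h^l)+O_\prec\big(n^{-c}\mathfrak m(I)^{1/2}+\epsilon_l\big).$$

*Proof.* By inclusion–exclusion, $U$ equals $\Delta_IU$ plus a signed sum of functions $U'$, each of which ignores some neuron $i\in I$. If some $i\in I$ lies outside $V_l$, then $U$ itself is such a function and $\Delta_IU=0$. We treat the two kinds of terms by induction on $l$.

*Level $0$.* We use
$$\Delta_IU(h)=\prod_{i\in I}h_i\int_{[0,1]^m}\partial_IU|_{h_I\to s\odot h_I}\,ds.$$
In model (I), the terms $U'$ contribute zero, because $x_i$ is centered and independent of the other coordinates. For $\Delta_IU$, apply Lemma 6(a) with $\psi=\prod_{i\in I}x_i^2$.

In model (II), Wick's formula (Janson, 1997) has no pairings within a Hermite factor. For even $q$ it gives
$$\Big|\mathbb E_{W^0}\prod_{t\le q}\mathrm{He}_{p_0}\big((W^0x^t)_i\big)\Big|\le C\max_{s\ne t}|\langle x^s,x^t\rangle|^{p_0q/2}.$$
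Neither $U'$ nor the other probes involve row $i$, and they are $\prec1$. Taking $q$-th moments shows that $U'$ contributes $O_\prec(n^{-\delta p_0/2})$.

For $\Delta_IU$, smooth as in Lemma 6(b) and apply Lemma 6(a) with
$$\psi=\prod_{i\in I}\mathrm{He}_{p_0}(\mu_i-b_i+\sigma\chi_i)\,\phi(\mu_i+\sigma\chi_i).$$
Its mean is $\prod_{i\in I}g_0^{(p_0)}(b_i)+O_\prec(n^{-c})$, as required.

*Level $l\ge1$.* The product of probes has the form $\prod_{s\le\nu}\ell_{\mathsf v_s,i(s)}$, with $\nu\le m_{l-1}$ distinct colors. Each $i\in I$ occurs $p_l$ times. Expanding the factors gives a sum as in Lemma 7, whose coefficients are covered by the induction hypothesis and Lemma 5.

For a term $U'$, the coefficients are $\prec\mathfrak m^\downarrow(a)^{1/2}+\epsilon_{l-1}$, and $\sum_a\mathfrak m^\downarrow(a)\le C$. They do not involve row $i$ of $W^l$. Lemma 7 with $e=p_l$, together with (5), bounds the contribution by $\epsilon_l$.

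Now let $\tilde U=\Delta_IU$ and $\tilde G=\tilde U\circ\phi$. The majorant of $\tilde U^\downarrow$ has sum at most $C\mathfrak m(I)$ over all $\nu$-tuples. By Lemma 7, the errors from the induction hypothesis contribute $O_\prec(n^{-c}\mathfrak m(I)^{1/2}+\epsilon_l)$. The main terms add up to
$$\mathbb E_xD^\nu\tilde G(z^l)[A^lu_1,\dots,A^lu_\nu],\qquad u_s(a)=k^{-1/2}W^l_{i(s)a}\,\gamma_a\mathbf 1[a\text{ has color }\mathsf v_s].$$

Write $A^lu_s=\lambda^{(s)}\mathbf e_{i(s)}+w_s$, where $w_s$ vanishes at $i(s)$. By (1) and concentration,
$$\lambda^{(s)}=k^{-1}\sum_{a\in\mathrm{in}(i(s))}(W^l_{i(s)a})^2\,\gamma_a\mathbf 1[a\text{ has color }\mathsf v_s]=\lambda_l+O_\prec(n^{-c}).$$
This scalar does not depend on $x$ and can be taken out of the expectation. The direction $w_s$ is columnwise bounded by $1/k$: given row $i(s)$, the colors and the lower layers, its partial sums are Gaussian with variance $\prec1/k$.

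By (3), every term containing some $w_s$ is $\prec(\mathfrak m(I)/k)^{1/2}$. The remaining term is
$$\prod_s\lambda^{(s)}\cdot\mathbb E_x\Big(\prod_{i\in I}\partial_i^{p_l}\Big)\tilde G(z^l).$$
This derivative annihilates each $U'\circ\phi$, so we may replace $\tilde G$ by $G$. Lemma 6(b) completes the induction. ∎

### A.6 Scores: Proof of Lemma 1

Let $U$ be the map $h^l\mapsto f_o$, with the majorant from (4). Put $B_{io}=\mathbb E_x\partial_iU(h^l)\prec n^{-1/2}$, and let $e\in\{p_l-2,p_l-1\}$. There are boundedly many colors for $j$, so we can treat them one at a time.

Apply the induction step of Lemma 8 with $I=(i)$ and $e$ factors. By (5), this many factors suffice to suppress the term $U'$. We obtain
$$Z_o^e=\lambda_l^e\,g_l^{(e)}(\beta_i)B_{io}+O_\prec(n^{-1/2-c}).$$
Here and below, main terms are zero for neurons outside the ticket.

For $Y_o^e$, the coefficients carry one additional, fixed index $j$. Flatness gives $\sum_a\mathfrak m_i^\downarrow(a,j)\le C\mathfrak m(i)/k$. The main term acquires the factor $\gamma_j$ and the direction $A^l\mathbf e_j$, which is columnwise bounded by $1/k$. Hence all errors other than $\epsilon_l\le n^{-2}$ gain a factor $k^{-1/2}$.

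Split $A^l\mathbf e_j=A^l_{ij}\mathbf e_i+w$ and apply Lemma 6(b) and (c):
$$Y_o^e=\lambda_l^e\gamma_j\Big(A^l_{ij}\,g_l^{(e+1)}(\beta_i)B_{io}+g_l^{(e)}(\beta_i)B'\Big)+O_\prec\big(n^{-c}(nk)^{-1/2}\big).$$
The quantity $B'=\mathbb E_xD^2U(h^l)[\mathbf e_i,\phi'(z^l)\odot w]\prec(nk)^{-1/2}$ does not depend on $e$, so it cancels in the determinant. With $p=p_l$,
$$n\sqrt k\,\big(Z_o^{p-1}Y_o^{p-2}-Z_o^{p-2}Y_o^{p-1}\big)=\lambda_l^{2p-3}M^l_{ij}W^l_{ij}\,\gamma_j\,T_l(\beta_i)\,nB_{io}^2+O_\prec(n^{-c}).$$
Taking the maximum over $o$ proves the score formula.

It remains to bound $B_{io}$ from below. For $m\ge l$, let $J^m=\mathbb E_x[\partial h^m/\partial h^l_i]$, so that $J^l=\mathbf e_i$. Condition on the layers up to $m$. The entries $J^{m+1}_a$ are then independent.

Negating row $a$ and its bias turns $J^{m+1}_a$ into a variable $J'_a$ with the same law. Since $\phi'(z)+\phi'(-z)=1$,
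$$J^{m+1}_a-J'_a=(A^{m+1}J^m)_a\sim\mathcal N(0,\rho_a),\qquad\rho_a=\langle J^m,J^m\rangle_a .$$
Thus $(J^{m+1}_a)^2\ge\rho_a/16$ with probability at least $1/4$. We also have $\sum_a\rho_a\ge\|J^m\|^2/2$ and $\rho_a\le\|J^m\|^2/k$. Chernoff's inequality gives $\|J^{m+1}\|^2\ge\|J^m\|^2/256$, except with probability $\exp(-k/C)$.

Given all hidden layers, the variables $\sqrt nB_{io}$ are independent $\mathcal N(0,\|J^H\|^2)$ as $o$ varies. The claimed bound follows. ∎

### A.7 Recovery: Proof of Theorem 2

We return to the exact ReLU. W.o.p. the random variables whose means are $Z_o^e$ and $Y_o^e$ have second moments at most $n^C$. By Chebyshev's inequality, polynomially many examples estimate all these means to within $n^{-2}$ with probability $1-O(1/n)$. The probes can be evaluated in polynomial time. By Lemma 1, we may assume for all edges that
$$\big|\hat S_{ij}-M^l_{ij}|W^l_{ij}\gamma_j|R_i\big|\le\tau^{10},\qquad|W^l_{ij}\gamma_j|\le\tau^{-1/4}.\tag{6}$$

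**Part (a).** By (6), no edge outside the ticket reaches $\tau^9$. A ticket edge does reach it if $|W^l_{ij}|$, $|\gamma_j|$, $T_l(\beta_i)$ and $\sqrt n\max_o|B_{io}|$ are all at least $\tau$. By Lemmas 1 and 3, this fails with probability at most $C\tau^\alpha$. Markov's inequality bounds the fraction of missed edges.

**Part (b).** Consider an *ideal run* of Algorithm 1 that knows the ticket. It replaces the test $\max_j\hat S_{ij}\ge\tau^6$ by $i\in V_l$, and the test $\hat S_{ij}\ge\tau^9$ by $M^l_{ij}=1$. Its choices in layer $l$ depend only on parameters up to that layer. Let $\hat z^l,\hat h^l$ be its preactivations and activations, with $\hat h_i=0$ for $i\notin\mathcal K_l$. We claim that in every ReLU layer
$$\hat z_i(x)-z_i(x)\prec\tau_l^2,\qquad\tilde\beta_i-\beta_i\prec\tau_l^2\qquad(i\in V_l).\tag{7}$$

In model (II), both differences vanish in layer $0$, with $\tilde\beta=b^0$. In model (I), the inputs are exact and none is dropped, so the computation below starts the induction.

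Suppose (7) holds in layer $l$. As $\Gamma_l$ is Lipschitz, w.o.p. dropped ticket neurons have $\Gamma_l(\beta_j)\le2\tau_l$ and kept ones have $\Gamma_l(\beta_j)\ge\tau_l/2$. The $\beta_j$ are conditionally independent and $k\tau_l^\alpha\ge1$. By Lemma 3, the dropped fraction of each set $\mathrm{in}(i)$ is therefore $\prec\tau_l^\alpha$. Hence
$$\langle\hat h^l-h^l,\hat h^l-h^l\rangle_i\prec\tau_l^\alpha .$$

For $i$ in layer $l+1$,
$$\hat z_i-z_i=\sum_jA_{ij}\mathbf 1[|W_{ij}|\ge\tau]\,(\hat h_j-h_j)-\sum_jA_{ij}\mathbf 1[|W_{ij}|<\tau]\,h_j .$$
The signs of these weights are independent of their magnitudes, of $x$, and of the lower layers. Khintchine's inequality gives
$$\hat z_i-z_i\prec\tau_l^{\alpha/2}+\tau\le2\tau_{l+1}^2.$$
The same computation applies to $\tilde\beta_i-\beta_i$, which proves (7). At the outputs it gives $\hat f_o(x)-f_o(x)\prec\tau_{H+1}^2$. The ideal run thus meets the error bound w.o.p. The bounds on the dropped fractions also show that w.o.p. all its sets $E_i$ are nonempty.

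Finally, we show that the real run equals the ideal one. Take $r_0=\lceil33/c_1\rceil$. By Lemma 1 and a union bound, $n\max_oB_{io}^2\ge\tau^2$ for all ticket neurons with probability $1-O(1/n)$.

Suppose the runs agree below layer $l$. Every ticket neuron $j\in\mathcal K_{l-1}$ has $|\gamma_j|\ge\tau/C$. There are two things to check.

* If $i$ passes the test $\max_j\hat S_{ij}\ge\tau^6$, then (6) gives $i\in V_l$ and $R_i\ge\tau^{6.5}$. Each edge of the ideal set $E_i$ has score at least $\tau^{8.5}/C-\tau^{10}\ge\tau^9$, and no non-ticket edge reaches $\tau^9$. The two runs therefore compute the same $E_i$ and make the same decision about $i$.
* If the ideal run keeps $i$, then $T_l(\beta_i)\ge\tau/2$, so $R_i\ge\tau^3/C$. Any edge of its set $E_i$ has score at least $\tau^5/C-\tau^{10}\ge\tau^6$. Hence $i$ passes the test.

The runs thus agree in layer $l$, and by induction in all layers. The ideal run keeps only ticket edges, which completes the proof. ∎
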